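# Certifying the Benefit of Strong Signals: Exact Efficiency Bounds for Inference without a Sparsity Assumption

Claude

*Autonomous unpublished manuscript*

## Abstract

The debiased Lasso is valid under conditions on the number of nonzero, or of weak, coefficients that must be taken on trust. In this paper, we determine how much of its efficiency can be kept by a confidence bound that is valid for all coefficients. Suppose that the response and the regressor of interest follow Gaussian linear models in $p$ controls, with $p/n\to\kappa<1$. When the coefficients happen to be sparse with few weak signals, the best attainable variance is the **arithmetic mean** of the debiased Lasso and least squares variances. It is the **geometric mean** if the noise level of the response is known, and the **harmonic mean** if both noise levels are known. The gain disappears when there are many more than $\sqrt n$ weak signals. We prove a law of the same form for Gaussian designs with unknown, well-conditioned covariance and $p=o(n^2)$. In particular, root-$n$ inference at such parameters needs no sparsity assumption if $p=O(n)$, or if both noise levels are known.

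## 1 Introduction

Inference on one coefficient in a regression with many controls involves a choice. Least squares is valid whatever the coefficients are, but its variance grows with the number of controls, and it fails when they outnumber the observations. Methods based on the Lasso avoid this cost by making assumptions on the coefficients. We ask how much of the cost can be avoided without such assumptions.

We use the model

$$y=\theta d+W\beta+\epsilon,\qquad d=W\gamma+\eta. \tag{1}$$

Here $\theta$ is the coefficient of interest and $W\in\mathbb R^{n\times p}$ contains the controls. The errors $\epsilon\sim N(0,\sigma^2I)$ and $\eta\sim N(0,\omega^2I)$ are independent of each other and of $W$. The second equation holds automatically when the rows of $(d,W)$ are i.i.d. centered Gaussian vectors.

### 1.1 Debiased Lasso and strong signals

The debiased Lasso (Zhang and Zhang, 2014; van de Geer et al., 2014; Javanmard and Montanari, 2014) and double selection (Belloni et al., 2014) typically require $n\gg(s\log p)^2$, where $s$ is the sparsity. When $\gamma$ is sparse as well, their standard error is

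$$\tau=\sigma/(\omega\sqrt n).$$

Li (2017) showed that only the weak signals need to be so few. For deterministic designs with an irrepresentable condition, a bootstrapped debiased Lasso is valid when

$$n\gg\max\{s\log p,\ (\tilde s\log p)^2\}, \tag{2}$$

where $\tilde s$ counts the nonzero coefficients of order at most $\sqrt{\log p/n}$.

Weak signals are the ones that the Lasso fails to report, so the fit does not reveal whether (2) holds. Known results suggest that little can be done about this. Cai and Guo (2017) proved that an interval valid for all $\bar s$-sparse vectors has length of order at least $\bar s\log p/n$, even at much sparser vectors. Xie and Huang (2026) studied the same question for general linear functionals. Both papers take the noise level to be unknown. For fixed designs, Armstrong et al. (2020) showed that a data-driven bound on the control coefficients cannot shorten intervals by much.

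### 1.2 Honest inference

We call a confidence bound honest if it is asymptotically valid uniformly over all $\theta,\beta,\gamma$. We measure its precision at parameters satisfying a version of (2). Let $\ell=0$ if neither noise level is known, $\ell=1$ if $\sigma$ is known, and $\ell=2$ if $\sigma$ and $\omega$ are known.

If $p/n\to\kappa<1$, least squares has variance $(1+v)\tau^2$ with $v=\kappa/(1-\kappa)$. We prove that the best honest bound behaves as if it came from an estimator with variance $V_\ell(v)\tau^2$, where

$$V_0(v)=1+\frac v2,\qquad V_1(v)=\sqrt{1+v},\qquad V_2(v)=\frac{2(1+v)}{2+v}. \tag{3}$$

These are the arithmetic, geometric and harmonic means of $1$ and $1+v$ (Theorem 3.4). For $\kappa=0.9$, the least squares factor $10$ is replaced by $5.5$, $3.16$ and $1.82$.

The law extends to Gaussian designs with $p>n$, with an explicit $v$ of order $p/n$ (Theorem 4.2). If honesty is required only for $\|\beta\|_0\le\bar s$, it holds up to constants with $v=(\bar s\log p)^2/n$ (Theorem 4.3). The optimal distance from the bound to $\theta$ has the following orders.

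| Known noise levels | No sparsity assumed, $n\le p\ll n^2$ | $\Vert\beta\Vert_0\le\bar s$, with $\sqrt n\ll\bar s\log p\ll n$ |
|---|---|---|
| none | $p^{1/2}n^{-1}$ | $\bar s\log p/n$ (Cai and Guo, 2017) |
| $\sigma$ | $p^{1/4}n^{-3/4}$ | $(\bar s\log p)^{1/2}n^{-3/4}$ |
| $\sigma$ and $\omega$ | $n^{-1/2}$ | $n^{-1/2}$ |

### 1.3 Some other related literature

Suppose that validity is required conditionally on $d$ and that $\sigma$ is known. Then the one-sided least squares test is uniformly most powerful. This limits the gains of the conditional procedures of Hoff and Yu (2019) and Sengupta and Janson (2024). We pass this limit by using the distribution of $d$, which recalls the ancillarity paradox of Brown (1990).

Kolesár et al. (2023) compared sparse methods with least squares and proposed tests of sparsity. Bradic et al. (2022) allowed dense $\beta$ while assuming sparse $\gamma$. Lu (2026) gave worst-case rates for linear functionals when $p$ is proportional to $n$.

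Several of our ingredients are known:

- Pitman (1939) and Morgan (1939) linked a covariance to a difference of two variances. Stein (1964) improved a variance estimate by pooling sums of squares.
- Bounding omitted-variable bias by explained variances is standard in sensitivity analysis (Cinelli and Hazlett, 2020).
- The testing rates $n^{-1/4}$ and $p^{1/4}n^{-1/2}$ appear in Li (1989), Ingster et al. (2010) and Nickl and van de Geer (2013).
- Dicker (2014) and Janson et al. (2017) estimated explained variance by quadratic forms. Consistent estimation can be impossible when the covariance is unknown (Verzelen and Gassiat, 2018), but we need only an upper bound.

### 1.4 Notations

We write $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_F$ for the Frobenius norm and $\otimes$ for the Kronecker product. The matrix $W_T$ consists of the columns in $T$, and $S\triangle T$ is the symmetric difference. Fix $\alpha\in(0,1/2)$ and put $z=\Phi^{-1}(1-\alpha)$. Throughout, $p/n$ is bounded away from zero, $M>1$ is fixed, and $K$ is a generic constant. "With high probability" means with probability tending to one. Uniform statements are proved along arbitrary sequences of parameters.

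### 1.5 Outline of the paper

Section 2 gives the procedure and the main ideas. Sections 3 and 4 treat deterministic and Gaussian controls. Section 5 discusses the scope of the results, and Section 6 contains the proofs.

## 2 Main contents

### 2.1 Honest confidence bounds

A lower confidence bound $L$ is *honest* if

$$\liminf_n\ \inf\ \mathbb P(L\le\theta)\ge1-\alpha,$$

where the infimum is over all $\theta,\beta,\gamma$ and all unknown noise levels. It *attains the factor* $V$ on a set of parameters if

$$\liminf_n\ \inf\ \mathbb P\big(\theta-L\le h\tau\sqrt V\big)\ge\Phi(h-z)\quad\text{for all }h>0, \tag{4}$$

where the infimum is now over that set. This is how a Wald bound behaves when the estimator has variance $V\tau^2$. Upper bounds, and hence equal-tailed intervals, are obtained by replacing $y$ with $-y$.

### 2.2 The procedure

Choose $n_0=o(n)$ and put $\lambda=K_1\sqrt{\log p/n_0}$. The constants $K_0,K_1$ are specified in Section 3.

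**Step 1 (selection).** Use the first $n_0$ rows and start from $T=\emptyset$. Regress each of $y$ and $d$ on $W$ by minimizing $\|\cdot-Wb\|^2/(2n_0)+\lambda\|b_{T^c}\|_1$. Replace $T$ by the set of indices at which either fit exceeds $(4K_0+1)\lambda$ in absolute value. Let $\hat S$ be the result of $\lceil\log_2n\rceil+1$ rounds, reset to $\emptyset$ if it has more than $n_0$ elements. This is a version of the multi-stage Lasso of Zhang (2010).

**Step 2 (projection).** On the other $n-n_0$ rows, choose a matrix $Q$ with $n-2n_0$ orthonormal columns, depending only on $W_{\hat S}$, such that $Q^TW_{\hat S}=0$. Multiply these data by $Q^T$. The new rows follow (1) with the controls in $\hat S^c$.

**Step 3 (scales).** On $n_0$ of the new rows, compute $\hat\sigma^2=\min_t\|y-td\|^2/n_0$ and $\hat\omega^2=\|d\|^2/n_0$. Use the true value instead whenever it is known.

The last $N=n-3n_0$ rows form the *main sample*. In Step 4 and its analysis, $y,d,W,\beta,\gamma$ refer to this sample.

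Let $v$ be deterministic, bounded away from zero, and $o(n)$. Put $\rho=(v/n)^{1/4}$ and $g=\sqrt{1+v}$. A symmetric $N\times N$ matrix $A=A(W)$ is a *certificate of size $v$* if $\operatorname{tr}A=0$ and, with high probability,

$$\|A\|^2\le Kv,\qquad (Wb)^TA(Wb)\ge(1+\rho)\|Wb\|^2. \tag{5}$$

The probability must tend to one uniformly over $\hat S$ and nonrandom $b$.

**Step 4 (inversion).** For $t\in\mathbb R$, let $u_t=(y-td)/\hat\sigma$, $x=d/\hat\omega$ and $Y_t=(u_t,x)\in\mathbb R^{N\times2}$. Define

$$G(t)=(Y_te)^T(I-A)(Y_te)-\|Y_tf\|^2-N(\|e\|^2-\|f\|^2),$$

with $e,f\in\mathbb R^2$ taken from the following table.

| $\ell$ | $e$ | $f$ | $a$ |
|---|---|---|---|
| 0 | $(1,1)/2$ | $(1,-1)/2$ | $(0,0)$ |
| 1 | $(g^{-1/4},g^{1/4})/\sqrt{2+2g}$ | $(g^{3/4},-g^{1/4})/\sqrt{2+2g}$ | $(g-1,0)/(2\sqrt g)$ |
| 2 | $(1,1)/\sqrt{4+2v}$ | $(g,-g)/\sqrt{4+2v}$ | $(v,v)/(4+2v)$ |

Direct substitution gives

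$$ee^T-ff^T=\begin{pmatrix}-a_1&1/2\\1/2&-a_2\end{pmatrix},\qquad 1+2\|a\|^2+2v\|e\|^4=V_\ell(v). \tag{6}$$

Put $\hat V=1+2\|a\|^2+2\|e\|^4\max\{v,\|A\|_F^2/N\}$. Our bound is

$$L=\inf\Big\{t\in\mathcal C:\ G(t)\le z\sqrt{N\hat V}\Big\}. \tag{7}$$

The set $\mathcal C=\{t:|u_t^Tx|\le3\bar\mu_t\bar\nu\}$ only serves to discard distant values of $t$. It is defined by

$$\bar\mu_t^2=\big(\|u_t\|^2-N1\{\ell\ge1\}\big)_++\sqrt n/\rho,\qquad \bar\nu^2=(x^TAx)_++\rho n.$$

### 2.3 Main ideas

Suppose that $p<n$ and $\sigma=\omega=1$, and consider testing $\theta=t$ against $\theta>t$. The noise variances of $u_t+x$ and $u_t-x$ differ by $4(\theta-t)$. A false rejection comes from overestimating the first variance or underestimating the second.

We therefore estimate the first by least squares on all controls, and the second by a plain mean square. Omitted signals only inflate the second estimate, so the test is valid for all coefficients. If no signal has been omitted, the two estimates have about $n-p$ and $n$ degrees of freedom. Least squares in effect uses $n-p$ twice, and the debiased Lasso uses $n$ twice. This explains the arithmetic mean. A known noise level frees a diagonal entry in (6), and optimizing the free entries gives the other two means.

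A strong signal is removed exactly in Step 2, at a cost of one degree of freedom. The weak signals add roughly $\tilde s\log p$ to a sum of squares with fluctuations of order $\sqrt n$. This is where (2) enters. It now governs precision and plays no part in validity.

For the lower bounds, we hide a confounder $W\phi$ in both equations of (1). The prior on $\phi$ is chosen so that the mixture is exactly Gaussian given $W$.

## 3 Main results: deterministic design

In this section the controls are deterministic, and $d$ follows (1).

**Condition 3.1.** $W$ has rank $p$, and $p/n\to\kappa\in(0,1)$.

**Condition 3.2.** Let $W^0$ consist of the first $n_0$ rows of $W$. Its columns have squared norm at most $K_0n_0$, and $\|W^0b\|^2\ge n_0\|b\|^2/K_0$ whenever $\|b\|_1\le6\sqrt s\|b\|$. Moreover, $\|Wb\|^2\le K_0n\|b\|^2$ whenever $\|b\|_0\le s$.

**Condition 3.3.** $1\le\tilde s\le s$ and $\max\{s\log p,\ \sqrt n\,\tilde s\log p\}\ll n_0\ll n$.

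A sequence $n_0$ as in Condition 3.3 exists exactly when (2) holds.

Let $S$ be the union of the supports of $\beta$ and $\gamma$. Call $k\in S$ *weak* if

$$\max(|\beta_k|,|\gamma_k|)\le(1+M)(8K_0+2)\lambda.$$

Let $\mathcal A$ be the set of parameters with $|\theta|\le M$, $\sigma,\omega\in[1/M,M]$, $|S|\le s$, and at most $\tilde s$ weak indices.

### 3.1 Preliminary lemmas

**Lemma 3.1.** Assume Conditions 3.2 and 3.3, and take $K_1$ large in terms of $K_0$ and $M$. With high probability, uniformly on $\mathcal A$,

$$\|W_{\hat S^c}\beta_{\hat S^c}\|^2+\|W_{\hat S^c}\gamma_{\hat S^c}\|^2\le Kn\tilde s\lambda^2=o(\sqrt n). \tag{8}$$

Lemma 3.1 is proved in Section 6.1. The next two lemmas also apply to the Gaussian designs of Section 4. In both, $V=V_\ell(v)$.

**Lemma 3.2.** Let $A$ be a certificate of size $v$, and let $n_0\to\infty$. Then (7) is honest. If Condition 3.3 and (8) hold, then $(\theta-L)_+=O_P(\tau\sqrt V)$ uniformly on $\mathcal A$. If also $\|A\|_F^2/(nv)\to1$ in probability, then (7) attains the factor $V$ on $\mathcal A$.

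**Lemma 3.3.** Let $v$ be bounded away from zero and $o(n)$. Let $\phi$ be a random vector, independent of the errors, such that $W\phi\mid W\sim N(0,I+E)$ with

$$\|E\|=O_P(v^{-1/2}),\qquad \operatorname{tr}E=o_P(nv^{-1/2}),\qquad \|E\|_F^2=(1+o_P(1))\,n/v. \tag{9}$$

Fix $h>0$ and any sequence $(\theta,\beta,\gamma,\sigma,\omega)$, and let $\mathbb P_0$ be the law of the data. Then there is a mixture $\mathbb P_1$ of models (1) with the following properties:

1. Its control coefficients are functions of $\phi$, and its known noise levels are unchanged.
2. Its coefficient of interest is a constant $\theta'\le\theta-h\tau\sqrt V$.
3. For any events $\mathcal E_n$, $\limsup\mathbb P_1(\mathcal E_n)\le\alpha$ implies $\limsup\mathbb P_0(\mathcal E_n)\le\Phi(h-z)$.

These lemmas are proved in Sections 6.2 and 6.3.

### 3.2 Exact efficiency bounds

Under Condition 3.1, let $\Pi$ project onto a $p$-dimensional subspace of $\mathbb R^N$ containing the main-sample controls. Take

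$$A=(1+\rho)\Big\{\Pi-\frac p{N-p}(I-\Pi)\Big\}. \tag{10}$$

**Theorem 3.4.** Assume Condition 3.1. Let $v=\kappa/(1-\kappa)$ and $\ell\in\{0,1,2\}$.

(i) The bound (7) with (10) is honest whenever $n_0\to\infty$. Under Conditions 3.2 and 3.3, it attains the factor $V_\ell(v)$ on $\mathcal A$.

(ii) Every honest bound $L$ satisfies, along every sequence of parameters and for every $h>0$,

$$\limsup_n\ \mathbb P\Big(\theta-L\le h\tau\sqrt{V_\ell(v)}\Big)\le\Phi(h-z).$$

Thus, with unknown noise levels, exactly half of the excess variance of least squares can be removed without any assumption on the coefficients.

The harmonic mean stays bounded as $v\to\infty$. Accordingly, no certificate is needed when both noise levels are known. On the main sample, define

$$L_2=\sup\Big\{t:\ \|y-(t+\sigma/\omega)d\|^2\le2\sigma^2\big(N-z\sqrt{2N}\big)\Big\}. \tag{11}$$

**Theorem 3.5.** Let $\ell=2$. The bound $L_2$ is honest for every $p$ and every $W$. Under Conditions 3.2 and 3.3, it attains the factor $2$ on $\mathcal A$. If $W$ has rank $n$, then Theorem 3.4(ii) holds with $2$ in place of $V_\ell(v)$.

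The restriction on weak signals is necessary up to a logarithm.

**Proposition 3.6.** Assume Condition 3.1, and let the eigenvalues of $W^TW/n$ lie in $[1/K_0,K_0]$. Let $\sqrt n\ll\tilde s\le p$. Let $\mathcal B$ be the set of parameters with $\theta=0$, $\sigma=\omega=1$, $|S|\le\tilde s$ and $\|\beta\|_\infty,\|\gamma\|_\infty\le n^{-1/2}$. For each $\ell$, every honest bound satisfies

$$\limsup_n\ \inf_{\mathcal B}\ \mathbb P\Big(\theta-L\le h\tau/\sqrt{1-\kappa}\Big)\le\Phi(h-z)\quad\text{for all }h>0.$$

Hence no honest bound improves on least squares uniformly over $\mathcal B$. These three results are proved in Sections 6.4 and 6.5.

**Remark 3.1.** The bound (7) can be very conservative outside $\mathcal A$. When $\kappa<1$, one may take the larger of (7) at level $\alpha-\alpha'$ and the least squares bound at level $\alpha'$. The result is honest and has the root-$n$ rate everywhere. Its loss on $\mathcal A$ vanishes as $\alpha'\to0$.

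## 4 Main results: Gaussian designs

We now allow $p>n$.

**Condition 4.1.** The rows of $W$ are i.i.d. $N(0,\Sigma)$, where $mI\preceq\Sigma\preceq MI$ for a known constant $m\in(0,1)$.

The matrix $\Sigma$ is unknown, and honesty is also required uniformly over it.

### 4.1 Preliminary lemmas

Suppose that $\kappa_n=p/n\to\kappa\in(0,\infty]$. For $r\in(0,1)$, define

$$v_r=\frac{\kappa_n-(1-r)^2}{r^2}.$$

When $r>1-\kappa$, also define

$$\zeta=\frac{r(\kappa_n-1+r)}{1-r},\qquad B=\Big(I+\frac{WW^T}{n\zeta}\Big)^{-1},\qquad \bar b=\frac{\operatorname{tr}B}n. \tag{12}$$

If $\kappa\le1-m$, we keep the certificate (10). If $\kappa>1-m$, we compute (12) with $r=m$ on the main sample, using its own numbers of rows and columns, and take

$$A=(1+2\rho)\,\frac{\zeta+m\bar b}{m\bar b^{\,2}}\,(\bar bI-B). \tag{13}$$

**Lemma 4.1.** Assume Condition 4.1.

(i) Under Condition 3.3, (8) holds uniformly in $\Sigma$, for suitable $K_0,K_1$ depending on $m$ and $M$.

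(ii) If $\kappa>1-m$ and $p=o(n^2)$, then (13) is a certificate of size $v_m$, uniformly in $\Sigma$. If also $\Sigma-I$ has bounded rank, then $\|A\|_F^2/(nv_m)\to1$ in probability.

Lemma 4.1 is proved in Section 6.6.

### 4.2 Exact efficiency bounds

**Theorem 4.2.** Assume Conditions 3.3 and 4.1, $p/n\to\kappa\in(0,\infty]$ and $p=o(n^2)$. Put

$$v=\begin{cases}\kappa/(1-\kappa),&\kappa\le1-m,\\[2pt] \{p/n-(1-m)^2\}/m^2,&\kappa>1-m.\end{cases}$$

(i) The bound (7) is honest, and $(\theta-L)_+=O_P(\tau\sqrt{V_\ell(v)})$ uniformly over $\mathcal A$ and $\Sigma$. It attains the factor $V_\ell(v)$ on $\mathcal A$, uniformly over those $\Sigma$ for which $\Sigma-I$ has rank at most a fixed constant.

(ii) Every honest bound satisfies, along every sequence $(\theta,\beta,\gamma,\sigma,\omega)$ and for every $h>0$,

$$\limsup_n\ \inf_\Sigma\ \mathbb P\Big(\theta-L\le h\tau\sqrt{V_\ell(v)}\Big)\le\Phi(h-z),$$

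where the infimum is over the matrices in Condition 4.1 with $\operatorname{rank}(\Sigma-I)\le1$.

Theorem 4.2 is proved in Section 6.7.

**Remark 4.1.** Let $m_0I\preceq\Sigma_0\preceq MI$ with $m_0>m$. Replacing $W$ by $W\Sigma_0^{1/2}$ in the proof gives (ii) over rank-one perturbations of $\Sigma_0$, with $m/m_0$ in place of $m$. The rate in (i) is therefore optimal around each such $\Sigma_0$.

Finally, suppose that a sparsity bound is available but is too large for the usual theory.

**Theorem 4.3.** Assume Conditions 3.3 and 4.1. Let $\sqrt n\ll\bar s\log p\ll n$ and $2s\le\bar s\le p^{c_0}$ with $c_0<1/2$. Require honesty only for $\|\beta\|_0\le\bar s$.

(i) Let $\ell=1$ and $\psi_n=(\bar s\log p)^{1/2}n^{-3/4}$. Some honest bound satisfies $(\theta-L)_+=O_P(\psi_n)$ uniformly over $\mathcal A$ and $\Sigma$. Conversely, there is $c_1>0$ such that every honest bound satisfies

$$\limsup_n\ \mathbb P(\theta-L\le c_1\psi_n)\le1/2$$

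along every sequence in $\mathcal A$ with $\Sigma=I$.

(ii) Let $\ell=2$. The bound (11) attains the factor $2$ on $\mathcal A$. Along every sequence in $\mathcal A$ with $\Sigma=I$, Theorem 3.4(ii) holds with $2$ in place of $V_\ell(v)$.

Theorem 4.3 is proved in Section 6.8. Since $\psi_n\ll\bar s\log p/n$, the complete failure of adaptation found by Cai and Guo (2017) depends on the noise level being unknown.

## 5 Discussions

Condition (2) was introduced as a sufficient condition for the validity of a bootstrap. We have shown that a version of it describes when an honest procedure can beat least squares, and that (3) gives the exact gain.

The results have the following limits.

- They use Gaussian homoscedastic errors in both equations of (1). They are asymptotic, and finite-sample performance has not been studied.
- The precision claims require both regressions to be sparse. Because Step 1 uses $o(n)$ rows, the threshold for a strong signal exceeds $\sqrt{\log p/n}$ by a factor that diverges, though arbitrarily slowly.
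- The constants are exact for one-sided bounds, and hence for each end of an equal-tailed interval. We have not determined the best constant for general two-sided intervals.
- For $\kappa>1-m$, Theorem 4.2 gives the exact constant only near $\Sigma=I$. Around other covariance matrices it gives the rate.

## 6 Proofs of main lemmas and theorems

### 6.1 Proof of Lemma 3.1

The regression of $y$ on $W$ has coefficient $\pi=\beta+\theta\gamma$. For $b\in\{\pi,\gamma\}$, let $b^o$ be its least squares estimate on $S$ from the first $n_0$ rows, with residual $r^o$. The coordinates of $b^o-b$ and $(W^0)^Tr^o/n_0$ are centered Gaussian with variance at most $K_0(M+M^2)^2/n_0$. For large $K_1$, with high probability,

$$\|b^o-b\|_\infty\le\lambda,\qquad \|(W^0)^Tr^o\|_\infty/n_0\le\lambda/2.$$

Also $(W^0_S)^Tr^o=0$.

Consider a round that starts from $T$ with $|S\triangle T|\le2s$. Let $\hat b$ be the fit and $\delta=\hat b-b^o$. Comparing the objective at $\hat b$ and $b^o$ gives

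$$\frac{\|W^0\delta\|^2}{2n_0}\le\frac\lambda2\|\delta_{S^c}\|_1+\lambda\|\delta_{S\setminus T}\|_1-\lambda\|\delta_{(S\cup T)^c}\|_1\le\lambda\|\delta_{S\triangle T}\|_1-\frac\lambda2\|\delta_{(S\cup T)^c}\|_1.$$

Hence $\|\delta\|_1\le3\|\delta_{S\cup T}\|_1\le6\sqrt s\|\delta\|$, and Condition 3.2 yields

$$\|\delta\|^2\le4K_0^2\lambda^2|S\triangle T|. \tag{14}$$

Let $T'$ be the next set. An index in $S$ that is not weak has $\max(|\pi_k|,|\gamma_k|)>(8K_0+2)\lambda$. So each index in $S\triangle T'$ is either weak or has $|\delta_k|\ge4K_0\lambda$ in one of the two regressions. By (14),

$$|S\triangle T'|\le\tilde s+|S\triangle T|/2.$$

By induction, $|S\triangle T|\le2s$ in all rounds, and $|S\triangle T|\le2\tilde s+2^{-i}s$ after $i$ rounds. The last two sets thus differ from $S$ in at most $2\tilde s$ places. In particular, $\hat S$ is not reset.

For $k\in S\setminus\hat S$, the last round gives $|b_k|\le(4K_0+2)\lambda+|\delta_k|$. Hence $\|b_{\hat S^c}\|^2\le K\tilde s\lambda^2$. Since $|\theta|\le M$, the same bound holds for $\beta$. The last part of Condition 3.2 gives (8). ∎

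### 6.2 Proof of Lemma 3.2

Condition on $\hat S$, $Q$ and the rows used in Steps 1 and 3. Write $u=u_\theta$ and

$$Y_\theta=F+\Xi R,\qquad F=(\mu,\nu)=(W\beta/\hat\sigma,\ W\gamma/\hat\omega),\qquad R=\operatorname{diag}(\sigma/\hat\sigma,\ \omega/\hat\omega).$$

Here $\Xi=(\xi_1,\xi_2)$ has i.i.d. standard normal entries and is independent of $W$. A noncentral chi-square variable is stochastically larger than a central one, so $\|R\|\le1+o_P(1)$. Moreover, $R_{ii}=1$ for $i\le\ell$ and $a_i=0$ for $i>\ell$.

*The noise term.* Let $G^0$ be $G(\theta)$ with $F$ replaced by zero, and let $\xi$ stack the columns of $\Xi$. By (6) and $\operatorname{tr}A=0$,

$$G^0=\xi^T\mathcal M\xi-\operatorname{tr}\mathcal M,\qquad \mathcal M=R(ee^T-ff^T)R\otimes I-Ree^TR\otimes A,$$

and

$$2\|\mathcal M\|_F^2=N(R_{11}^2R_{22}^2+2\|a\|^2)+2\|Re\|^4\|A\|_F^2\le(1+o_P(1))N\hat V. \tag{15}$$

Also $\|\mathcal M\|=O_P(\sqrt V)$ and $V\le\hat V=O_P(V)$. Apply Lemma A.1(i) conditionally on $W$ and along subsequences. Every limit law of $G^0/\sqrt{N\hat V}$ is centered normal with variance at most one.

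*Honesty.* The vector $Fe$ has the form $Wb$ with $b$ nonrandom under the conditioning. By (5), with high probability,

$$G(\theta)-G^0\le-\rho\|Fe\|^2+2(Fe)^T(I-A)\Xi Re-\|Ff\|^2-2(Ff)^T\Xi Rf.$$

The two linear terms are $\|Fe\|\,O_P(\sqrt v\|e\|)$ and $\|Ff\|\,O_P(\|f\|)$. Completing squares bounds the right side by $O_P(v\|e\|^2/\rho+\|f\|^2)$. We have $v\|e\|^2/\rho\le\rho\sqrt{nV}$ by (6), and $\|f\|^2\le\sqrt V$ from the table. Hence $G(\theta)\le G^0+o_P(\sqrt{nV})$. Since $z>0$,

$$\mathbb P\Big(G(\theta)>z\sqrt{N\hat V}\Big)\le\alpha+o(1).$$

It remains to show that $\theta\in\mathcal C$ with high probability. Expanding squares and using (5),

$$\|u\|^2-N1\{\ell\ge1\}\ge\|\mu\|^2/2-O_P(\sqrt n),\qquad x^TAx\ge\|\nu\|^2/2-O_P(\sqrt{nv}).$$

Since $\sqrt{nv}=\rho^2n$ and $\rho\to0$, we get $\|\mu\|^2\le2\bar\mu_\theta^2$ and $\|\nu\|^2\le2\bar\nu^2$ with high probability. Both $\bar\mu_\theta$ and $\bar\nu$ diverge, and their product is at least $n^{3/4}$. Therefore

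$$|u^Tx|\le\|\mu\|\|\nu\|+O_P(\|\mu\|+\|\nu\|+\sqrt n)\le(2+o_P(1))\bar\mu_\theta\bar\nu.$$

This proves honesty.

*Precision.* On $\mathcal A$, (8) and $n_0\gg\sqrt n$ give $R\to I$ in probability and $\|F\|_F^2=o_P(\sqrt n)$. Consequently,

$$G(\theta)=G^0+o_P(\sqrt{nV}),\quad u^Tx=O_P(\sqrt n),\quad \|Y_\theta^TAY_\theta\|=O_P(\sqrt{nv}),$$

and both $\|u\|^2/n$ and $\|x\|^2/n$ tend to one. In particular, $\bar\nu^2\le2\rho n$ with high probability.

Put $\Delta=(\theta-t)\hat\omega/\hat\sigma$, so that $u_t=u+\Delta x$. If $\ell\ge1$, then $\|u\|^2-N=O_P(\sqrt n)$. With high probability, $\bar\mu_t^2\le2\sqrt n/\rho+2n\Delta^2$ for all $t$. Every $t\in\mathcal C$ then satisfies

$$n|\Delta|/2-O_P(\sqrt n)\le6n^{3/4}+6\sqrt\rho\,n|\Delta|,$$

so $\sup_{\mathcal C}|\Delta|=O_P(n^{-1/4})$. If $\ell=0$, the bound $\bar\mu_t^2\le2n+2n\Delta^2$ gives $\sup_{\mathcal C}|\Delta|=O_P(\sqrt\rho)$ in the same way. Since $a_1=O(v^{1/4})$, and $a_1=0$ for $\ell=0$, in all cases

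$$(1+a_1)\sup_{\mathcal C}|\Delta|=o_P(1).$$

By (6),

$$G(t)-G(\theta)=\Delta\big(\|x\|^2-2a_1u^Tx-2e_1x^TAY_\theta e\big)-\Delta^2\big(a_1\|x\|^2+e_1^2x^TAx\big).$$

Uniformly on $\mathcal C$, this equals $n\Delta(1+o_P(1))$. Hence

$$(\theta-L)_+\le(1+o_P(1))\,\frac\tau{\sqrt n}\Big(z\sqrt{N\hat V}-G(\theta)\Big)_+=O_P(\tau\sqrt V).$$

If $\|A\|_F^2/(nv)\to1$, then $\hat V/V\to1$. By (15), $G(\theta)/\sqrt{nV}$ tends to $N(0,1)$, and (4) follows. ∎

### 6.3 Proof of Lemma 3.3

Put $\delta=h\sqrt{V/n}$ and $c=\delta(1-1/V)$. Define the rank-one matrix $C=qq^T$ by

$$q=\sqrt c\,(1,1)^T\quad(\ell=0,2),\qquad q=\sqrt c\,(g^{-1/4},g^{1/4})^T\quad(\ell=1).$$

In each case,

$$\frac12\sum_{i\le\ell}C_{ii}^2+\frac{\|C\|_F^2}{2v}=\frac{c^2}{V-1}=\frac{h^2}n\Big(1-\frac1V\Big). \tag{16}$$

Indeed, for $\ell=0,1,2$ the left side equals $2c^2/v$, $c^2/(g-1)$ and $c^2(v+2)/v$. In particular,

$$\|q\|^2=\|C\|_F\le h\sqrt{2v/n}\to0. \tag{17}$$

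Define a symmetric $2\times2$ matrix $\Psi$ by $\Psi_{12}=-\delta$ and

$$\Psi_{22}=\begin{cases}1-C_{22},&\ell\le1,\\1,&\ell=2,\end{cases}\qquad \Psi_{11}=\begin{cases}1-C_{11},&\ell=0,\\1+\delta^2/\Psi_{22},&\ell\ge1.\end{cases}$$

Then $\Psi\to I$. Let $\mathbb P_1$ be the mixture with parameters

$$\begin{gathered}\theta'=\theta-\frac{\sigma\delta}{\omega\Psi_{22}},\qquad \sigma'^2=\sigma^2\Big(\Psi_{11}-\frac{\delta^2}{\Psi_{22}}\Big),\qquad \omega'^2=\omega^2\Psi_{22},\\ \gamma'=\gamma+\omega q_2\phi,\qquad \beta'=\beta+\sigma q_1\phi+(\theta-\theta')\gamma'.\end{gathered} \tag{18}$$

Properties 1 and 2 hold by construction.

Let $Z$ stack $(y-\theta d-W\beta)/\sigma$ and $(d-W\gamma)/\omega$. Given $W$, it is standard normal under $\mathbb P_0$. Given $(W,\phi)$, it has mean $q\otimes W\phi$ and covariance $\Psi\otimes I$ under $\mathbb P_1$. So under $\mathbb P_1$,

$$Z\mid W\sim N(0,I+D),\qquad D=\Gamma\otimes I+C\otimes E,\qquad \Gamma=\Psi+C-I.$$

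We have $\Gamma_{12}=-\delta/V$, and $\Gamma_{ii}=0$ for $i>\ell$. For $i\le\ell$, we have $\Gamma_{ii}=C_{ii}+o(n^{-1/2})$, because $\delta^2=O(\sqrt v/n)$ when $\ell\ge1$. By (16),

$$\frac n2\|\Gamma\|_F^2+\frac n{2v}\|C\|_F^2\to h^2. \tag{19}$$

By (9) and (17), the cross term $\operatorname{tr}(\Gamma C)\operatorname{tr}E$ is $o_P(1)$ and $\|D\|=O_P(n^{-1/2})$. Thus $\|D\|_F^2/2\to h^2$ in probability. The law of $W$ is the same under $\mathbb P_0$ and $\mathbb P_1$, so Lemma A.1(ii) gives property 3. ∎

### 6.4 Proofs of Theorems 3.4 and 3.5

*Theorem 3.4.* The matrix (10) has trace zero and satisfies (5). Also $\|A\|_F^2/N=(1+\rho)^2p/(N-p)\to v$. Part (i) follows from Lemmas 3.1 and 3.2.

For (ii), use the full design and take $\phi\sim N(0,(n/p)(W^TW)^{-1})$. Let $\Pi_W$ project onto the columns of $W$. Then

$$E=(n/p)\Pi_W-I,\qquad \operatorname{tr}E=0,\qquad \|E\|_F^2/n\to1/v, \tag{20}$$

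so (9) holds. Apply Lemma 3.3 with $h'>h$ to the event $\{L>\theta'\}$. By honesty, its $\mathbb P_1$-probability is at most $\alpha+o(1)$. It contains $\{\theta-L\le h\tau\sqrt{V_\ell(v)}\}$. Now let $h'\downarrow h$. ∎

*Theorem 3.5.* In the notation of Section 6.2, $R=I$ and

$$\{y-(t+\sigma/\omega)d\}/\sigma=u-cx,\qquad c=1+(t-\theta)\omega/\sigma.$$

Let $\Pi'$ project onto an $(N-2)$-dimensional subspace orthogonal to $\mu$ and $\nu$. With high probability, $\xi_1^T\Pi'\xi_2\le\|\Pi'\xi_2\|^2$. On this event, for all $c\ge1$,

$$\|u-cx\|^2\ge\|\Pi'(\xi_1-c\xi_2)\|^2\ge\|\Pi'(\xi_1-\xi_2)\|^2.$$

Hence $\mathbb P(L_2>\theta)\le\mathbb P(\chi^2_{N-2}\le N-z\sqrt{2N})+o(1)\to\alpha$.

On $\mathcal A$, take $t=\theta-h\tau\sqrt2$, so that $c=1-h\sqrt{2/n}$. By (8), $\|u-cx\|^2=(1+c^2)\chi_N^2+o_P(\sqrt n)$. This $t$ belongs to the set in (11) with probability tending to $\Phi(h-z)$.

For the lower bound, fix $\kappa<1$ and repeat the proof of Theorem 3.4(ii) with $\phi$ supported on $\lfloor\kappa n\rfloor$ linearly independent columns. This gives the factor $2/(2-\kappa)$. Let $\kappa\uparrow1$. ∎

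### 6.5 Proof of Proposition 3.6

Put $\varsigma=n^{-1/2}(\tilde s^2/n)^{1/8}$ and $\pi=\tilde s/(4p)$. Then

$$n^{-1/2}\ll\varsigma\ll1,\qquad \varsigma/\pi\to0,\qquad p\varsigma^4/\pi^2\to0.$$

Take $\theta=0$ and $\sigma=\omega=1$. We compare two priors under which the $2p$ entries of $(\beta,\gamma)$ are i.i.d.

- Under the first, an entry equals $\pm\sqrt{\varsigma/(n\pi)}$ with probability $\pi/2$ each, and zero otherwise. This prior gives mass $1-o(1)$ to $\mathcal B$.
- Under the second, an entry is $N(0,\varsigma/n)$.

Since $WW^T\preceq K_0nI$, the data can be simulated from the observations $\sqrt{K_0n}\,(\beta,\gamma)+N(0,I_{2p})$. Let $f_1,f_2$ be the densities of one such observation under the two priors, and let $m_j,m_j'$ be the moments of its mean. The moments agree for $j\le3$. With $\varphi$ the standard normal density, $f_1\ge\varphi/2$, and the Hermite expansion gives

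$$\chi^2(f_2\,\|\,f_1)\le2\int\frac{(f_1-f_2)^2}\varphi=2\sum_{j\ge4}\frac{(m_j-m_j')^2}{j!}=O(\varsigma^4/\pi^2).$$

The two laws of the data are thus within $o(1)$ in total variation. It suffices to treat the second, which is $N(0,\Lambda)$ with $\Lambda=I_2\otimes(I+\varsigma WW^T/n)$. Note that $\|\Lambda-I\|\to0$.

Let $v=\kappa/(1-\kappa)$, $\delta=h\sqrt{(1+v)/n}$ and $c=\delta v/(1+v)$. Put

$$\Psi=\begin{pmatrix}1+\delta^2&-\delta\\-\delta&1\end{pmatrix},\qquad C=\begin{pmatrix}0&c\\c&0\end{pmatrix},$$

$$\Lambda'=\Psi\otimes I+\Big[I_2\otimes\frac{\varsigma WW^T}n+C\otimes\frac np\Pi_W\Big].$$

Since $\varsigma\gg c$, the bracket is positive semidefinite. Its range consists of pairs of vectors in the column space of $W$. Hence $N(0,\Lambda')$ is a mixture of models (1) with $\theta'=-\delta$ and both noise levels equal to one.

With $E$ as in (20), $\Lambda'-\Lambda=(\Psi+C-I)\otimes I+C\otimes E$. Its operator norm vanishes, and

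$$\tfrac12\|\Lambda'-\Lambda\|_F^2=n(\delta-c)^2+nc^2/v+o(1)\to h^2.$$

Multiply the data by $\Lambda^{-1/2}$, apply Lemma A.1(ii), and conclude as in Theorem 3.4(ii). ∎

### 6.6 Proof of Lemma 4.1

(i) By Theorem 1 of Raskutti et al. (2010), with high probability,

$$\frac{\|W^0b\|}{\sqrt{n_0}}\ge\frac14\|\Sigma^{1/2}b\|-9\sqrt{\frac{M\log p}{n_0}}\,\|b\|_1\quad\text{for all }b.$$

This gives the lower bound in Condition 3.2. The upper bounds follow from a union bound and the standard inequality $\mathbb P\{\|W_J\|>\sqrt M(\sqrt n+\sqrt{|J|}+w)\}\le e^{-w^2/2}$, together with its analogue for $W^0$. Now apply Lemma 3.1.

(ii) Given $\hat S$ and $W_{\hat S}$, the rows produced by Step 2 are i.i.d. centered Gaussian with covariance $\{(\Sigma^{-1})_{\hat S^c,\hat S^c}\}^{-1}$. This matrix has eigenvalues in $[m,M]$. Its difference from the identity has rank at most $\operatorname{rank}(\Sigma-I)$. The dimensions of the main sample are $(1+o(1))n$ and $(1+o(1))p$. We may therefore reuse the symbols $n,p,\Sigma$ for that sample.

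We have $\zeta\asymp v_m\asymp\kappa_n$ and $\rho^2\asymp\sqrt p/n$. Clearly $\operatorname{tr}A=0$, and Lemma A.2(i) gives $\|A\|^2\le Kv_m$.

Fix a unit vector $b$. Put $r_b=b^T\Sigma b\ge m$, $\xi=Wb/\sqrt{r_b}$ and $\tilde W=W(I-bb^T)$. Then $\xi\sim N(0,I)$ and

$$WW^T=r_b\,\xi\xi^T+\tilde W\tilde W^T.$$

Regressing $\tilde W$ on $\xi$ gives $\tilde W=W'+\xi w^T$. Here $\|w\|^2\le M$, and $W'$ is independent of $\xi$, with Gaussian rows of covariance $\Sigma'\preceq MI$. Define $\tilde B$ and $B'$ from $\tilde W$ and $W'$ as in (12), with the same $\zeta$. Let $q,\tilde q,q'$ be the Rayleigh quotients of $B,\tilde B,B'$ at $\xi$, and let $\bar b'=\operatorname{tr}B'/n$.

First we compare $\tilde q$ with $q'$. Use the ridge identity

$$\xi^T\tilde B\xi=\min_c\big\{\|\xi-\tilde Wc\|^2+n\zeta\|c\|^2\big\}.$$

Insert $c=W'^TB'\xi/(n\zeta)$, which is the minimizer for $W'$. Since $\xi-\tilde Wc=B'\xi-(w^Tc)\xi$,

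$$\tilde q\le q'+2|w^Tc|+|w^Tc|^2,\qquad \mathbb E(w^Tc)^2\le M^2/(n\zeta^2).$$

Next, the map $x\mapsto1/(1+x)$ is 1-Lipschitz on $[0,\infty)$, so

$$\mathbb E\|B'-\bar b'I\|_F^2\le\frac{\mathbb E\|W'W'^T-(\operatorname{tr}\Sigma')I\|_F^2}{(n\zeta)^2}\le\frac{2M^2p}{\zeta^2}.$$

By independence, $q'=\bar b'+O_P(\sqrt p/(n\zeta))$. Finally, $W-W'$ has rank one, so $|\bar b-\bar b'|\le2/n$. Together these bounds give

$$\tilde q\le\bar b+O_P(\rho^2/\zeta).$$

The Sherman–Morrison formula now yields

$$q=\frac{\tilde q}{1+r_b\|\xi\|^2\tilde q/(n\zeta)}\le\frac{\bar b}{1+m\bar b/\zeta}+O_P(\rho^2/\zeta).$$

Equivalently,

$$\bar b-q\ge\frac{m\bar b^{\,2}}{\zeta+m\bar b}-O_P(\rho^2/\zeta).$$

By Lemma A.2(i), $\bar b$ is bounded away from zero. Hence $\xi^TA\xi/\|\xi\|^2\ge(1+2\rho)(1-O_P(\rho^2))$, which proves (5).

If $\Sigma-I$ has bounded rank, Lemma A.2(ii) gives $\bar b\to m$ and $\|B-\bar bI\|_F^2\sim n(1-m)^2/v_m$ in probability. Since $(\zeta+m^2)/m^3=v_m/(1-m)$, we obtain $\|A\|_F^2\sim nv_m$. ∎

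### 6.7 Proof of Theorem 4.2

Part (i) follows from Lemmas 3.2 and 4.1, using the calculation in Section 6.4 when $\kappa\le1-m$.

For (ii), fix $r\in(r_0,1)$, where $r_0=\max(m,1-\kappa)$, and define $\zeta$ and $B$ by (12). Draw $\phi\in\mathbb R^p$ from the density proportional to

$$(1+\|\phi\|^2)^{-n/2}\exp(-n\zeta\|\phi\|^2/2).$$

Given $\phi$, let the rows of $W$ have covariance $\Sigma_\phi=(I+\phi\phi^T)^{-1}$.

*The prior respects Condition 4.1.* Up to a constant, the log-density of $w=\log\|\phi\|^2$ is

$$\frac n2\big\{\kappa_nw-\log(1+e^w)-\zeta e^w\big\}.$$

It is concave, with maximum at $e^w=(1-r)/r$. Its second derivative tends to $-\infty$ uniformly near that point. Hence $\|\phi\|^2\to(1-r)/r$ in probability. One eigenvalue of $\Sigma_\phi$ therefore tends to $r>m$, and the others equal one.

*The posterior is Gaussian.* The likelihood of $W$ is proportional, in $\phi$, to $(1+\|\phi\|^2)^{n/2}\exp(-\|W\phi\|^2/2)$. Its first factor cancels against the prior, so

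$$\phi\mid W\sim N\big(0,(W^TW+n\zeta I)^{-1}\big),\qquad W\phi\mid W\sim N(0,I-B).$$

By Lemma A.2, $\phi/\sqrt{1-r}$ satisfies (9) with $v=v_r$ and $E=(rI-B)/(1-r)$.

Fix $h'>h$. For $r$ close enough to $r_0$, we have $h'\sqrt{V_\ell(v_r)}>h\sqrt{V_\ell(v)}$ for all large $n$. Apply Lemma 3.3 with $h'$ and $v_r$. Honesty gives $\mathbb P_1(L>\theta')\le\alpha+o(1)$, and hence

$$\mathbb P_0\Big(\theta-L\le h\tau\sqrt{V_\ell(v)}\Big)\le\Phi(h'-z)+o(1).$$

The left side is an average over the matrices $\Sigma_\phi$, which are admissible with prior probability tending to one. So the same bound holds for the infimum over admissible $\Sigma$. Let $h'\downarrow h$. ∎

### 6.8 Proof of Theorem 4.3

*Upper bounds.* For $\ell=2$, use the proof of Theorem 3.5 and Lemma 4.1(i).

For $\ell=1$, work on the main sample and put $\nu_*=\max_{|J|\le\bar s}\|W_J^Tx\|/\sqrt n$. Let $L$ be the infimum of all $t$ with

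$$|u_t^Tx|\le K_2\|x\|+K_2\nu_*\big\{(\|u_t\|^2-N)_++\sqrt n\big\}^{1/2}. \tag{21}$$

With high probability, $\|W\beta\|^2\ge mn\|\beta\|^2/2$. If $\|\beta\|_0\le\bar s$, this gives $|x^T\mu|\le\sqrt{2/m}\,\nu_*\|\mu\|$. As in Section 6.2, $\|\mu\|^2\le2(\|u\|^2-N)_++O_P(\sqrt n)$. Also $x^T\xi_1/\|x\|$ is standard normal. Hence $L$ is honest for a large constant $K_2=K_2(\alpha,m)$.

On $\mathcal A$,

$$\sqrt n\,\nu_*\le R_{22}\sqrt{\bar s}\,\|W^T\xi_2\|_\infty+\|\nu\|\max_{|J|\le\bar s}\|W_J\|=O_P\big(\sqrt{n\bar s\log p}\big).$$

So $\nu_*=o_P(\sqrt n)$. With $\Delta$ as in Section 6.2, (21) implies

$$n|\Delta|/2\le O_P(\sqrt n+\nu_*n^{1/4})+o_P(n)|\Delta|.$$

Therefore $|\Delta|=O_P(\psi_n)$ uniformly over the solutions of (21).

*Lower bounds.* We use a random support, as in Cai and Guo (2017). Fix $h>0$, and put $v=c_2(\bar s\log p)^2/n$ for a small constant $c_2$. Take $q,\Gamma$ and the parameters (18) from Section 6.3, with $\Sigma=I$ and $\phi=1_J/\sqrt k$. Here $k=\lfloor\bar s/2\rfloor$, and $J$ is a uniformly random $k$-subset independent of $W$. Then $\|\beta'\|_0\le s+k\le\bar s$.

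Given $\phi$, an observation of the two standardized responses and the controls has covariance

$$\begin{pmatrix}I+\Gamma&q\phi^T\\\phi q^T&I\end{pmatrix}.$$

Let $\mathbb P_2$ be the law of the sample with the off-diagonal blocks set to zero. Put $\varrho=q^T(I+\Gamma)^{-1}q$. By (17), $n\varrho\le2h\sqrt{2c_2}\,\bar s\log p$ for large $n$.

Let $\phi'$ be an independent copy of $\phi$. Mehler's formula shows that the two single-observation likelihood ratios have inner product $\sum_{j\ge0}(\varrho\,\phi^T\phi')^j$. Hence

$$1+\chi^2(\mathbb P_1\,\|\,\mathbb P_2)=\mathbb E\Big(1-\frac{\varrho|J\cap J'|}k\Big)^{-n}\le\mathbb Ee^{2n\varrho|J\cap J'|/k}\le\exp\Big(\frac{k^2}pe^{2n\varrho/k}\Big).$$

The last step bounds the hypergeometric moment generating function by the binomial one (Hoeffding, 1963, Theorem 4). Since $k\le p^{c_0}$, the right side tends to one if $c_2$ is small. Thus $\mathbb P_1$ and $\mathbb P_2$ are within $o(1)$ in total variation.

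By (19), $\limsup n\|\Gamma\|_F^2/2\le h^2$. Apply Lemma A.1(ii) along subsequences to $\mathbb P_0$ and $\mathbb P_2$, with $D=\Gamma\otimes I$. Every honest bound then satisfies $\limsup\mathbb P_0(L>\theta')\le\Phi(h-z)$.

For $\ell=1$, take $h=z$ and note that $\tau\sqrt{V_1(v)}\asymp\psi_n$. For $\ell=2$, note that $v\to\infty$, so $V_2(v)\to2$, and conclude as in Theorem 3.4(ii). ∎

## A Some technical lemmas

**Lemma A.1.** (i) Let $\xi$ be standard normal and $H$ symmetric, with $\|H\|\to0$ and $2\|H\|_F^2\to h^2$. Then $\xi^TH\xi-\operatorname{tr}H$ tends in distribution to $N(0,h^2)$.

(ii) Suppose that $W$ has the same law under $\mathbb P_0$ and $\mathbb P_1$, and that $Z\mid W$ is $N(0,I)$ and $N(0,I+D)$, respectively. If $\|D\|\to0$ and $\|D\|_F^2/2\to h^2$ in probability, then property 3 of Lemma 3.3 holds.

*Proof.* (i) For $j\ge3$, the $j$th cumulant is $2^{j-1}(j-1)!\operatorname{tr}H^j$, which tends to zero.

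(ii) With $H=D(I+D)^{-1}/2$, the log-likelihood ratio is

$$Z^THZ-\tfrac12\log\det(I+D)=Z^THZ-\operatorname{tr}H-h^2/2+o_P(1).$$

By (i), it tends to $N(-h^2/2,h^2)$ under $\mathbb P_0$. By Le Cam's third lemma (van der Vaart, 1998, Chapter 6), it tends to $N(h^2/2,h^2)$ under $\mathbb P_1$. The Neyman–Pearson lemma gives the claim. ∎

**Lemma A.2.** Assume Condition 4.1 and $\kappa_n\to\kappa\in(0,\infty]$. Fix $r\in(0,1)$ with $r>1-\kappa$, and define $B,\bar b$ by (12).

(i) With high probability, $\bar b\ge1/K$ and $\|B-\bar bI\|\le K\kappa_n^{-1/2}$.

(ii) If $\Sigma-I$ has bounded rank, then

$$\bar b=r+o_P(\kappa_n^{-1/2}),\qquad \|B-\bar bI\|_F^2=(1+o_P(1))\,n(1-r)^2/v_r.$$

*Proof.* (i) For a fixed unit vector $w$, $w^TWW^Tw$ is a sum of $p$ independent $\chi_1^2$ variables with weights at most $M$. Bernstein's inequality and a net of the unit sphere give

$$\|WW^T-(\operatorname{tr}\Sigma)I\|\le K\sqrt{np}$$

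with high probability. Both claims follow, since $\zeta\asymp\kappa_n$.

(ii) First let $\kappa<\infty$. A perturbation of bounded rank does not affect the limiting spectrum. By Marchenko and Pastur (1967), for each fixed $\zeta>0$, $\bar b$ tends to the solution $b\in(0,1)$ of

$$(1-b)(\zeta+b)=\kappa b.$$

At the limit of our $\zeta$, the solution is $b=r$. The identity $B^2=B-\zeta\,dB/d\zeta$ also holds after integration against the limiting spectrum. Since $d\zeta/db=\kappa/(1-b)^2-1$,

$$\frac{\|B-\bar bI\|_F^2}n\to r-r^2-\frac\zeta{\kappa/(1-r)^2-1}=\frac{r^2(1-r)^2}{\kappa-(1-r)^2}.$$

Now let $\kappa=\infty$, and write $WW^T/p=I+H$. By (i) and a variance calculation,

$$\|H\|=O_P(\kappa_n^{-1/2}),\qquad \operatorname{tr}H/n=O_P((np)^{-1/2}).$$

The mean of $\|H\|_F^2$ is $(1+o(1))n^2/p$. Its variance is $O(n^3/p^2)$, because entries with disjoint index pairs are independent and each has fourth moment $O(p^{-2})$. Hence $\|H\|_F^2=(1+o_P(1))n/\kappa_n$. Taylor expansion gives

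$$B=rI-r(1-r)H+O_P(1/\kappa_n)$$

in operator norm. Both claims follow, since $v_r\sim\kappa_n/r^2$. ∎
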